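# Diagonal Matrix Scaling Is NP-Hard with Five Negative Entries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The diagonal scaling problem asks whether a symmetric matrix $A$ admits a positive diagonal matrix $X$ for which every row of $XAX$ sums exactly to one. It can be decided in polynomial time for nonnegative matrices, and Khachiyan proved it NP-hard in general. We prove that it is already NP-hard for matrices with five negative entries. If two of the row sums may be prescribed to be other positive integers, two negative entries suffice. Both results extend to independent row and column scaling. By contrast, a symmetric matrix with one negative entry has at most two scaled forms $XAX$ with given positive row sums.

## 1. INTRODUCTION

Let $A$ be a symmetric matrix of order $n$, let $b$ be a positive vector, and let $e=(1,\dots,1)^T$. Call $A$ *scalable to $b$* if the system

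$$XAXe=b,\qquad X=\operatorname{diag}\{x_1,\dots,x_n\}>0, \tag{S}$$

has a solution, and simply *scalable* if it has one for $b=e$. The solutions are the positive stationary points of $\frac12x^TAx-\sum b_i\ln x_i$.

For *nonnegative* $A$, the solvability of (S) depends only on $b$ and the zero pattern of $A$, and can be tested in polynomial time [3, 12]. For *positive semidefinite* $A$, scalability reduces to linear programming [9]. See [6, 7] for other classes of matrices.

Khachiyan [8] proved that scalability is NP-hard for arbitrary symmetric matrices. His reduction from satisfiability uses new negative entries for every clause. This leaves room for the nonnegative theory to extend to any fixed number of negative entries. For the related problem of copositivity, hardness is known with a fixed number of negative *eigenvalues* [4]. We know of no earlier hardness result for scaling with a fixed number of negative entries.

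We show that, unless P = NP, no such polynomial-time extension exists. Throughout, $a_{ij}$ and $a_{ji}$ count as two entries when $i\ne j$.

**THEOREM 1.** *Deciding scalability is* NP*-hard for symmetric integer matrices of order $n$ with entries in $[-n,n]$, exactly five of which are negative.*

**THEOREM 2.** *Deciding whether* (S) *is solvable is* NP*-hard for symmetric integer matrices of order $n$ with entries in $[-n,n]$, exactly two of which are negative. Here $b\in\{1,\dots,n\}^n$ is part of the input, and all but two of its components equal one.*

Theorem 3 in Section 3 extends these results to independent row and column scaling. Theorem 4 in Section 4 shows that one negative entry allows at most two scaled matrices. Two negative entries already allow a continuum:

$$A=\begin{pmatrix}1&-1&0&0\\-1&1&1&1\\0&1&1&0\\0&1&0&0\end{pmatrix}\quad\text{is scaled by}\quad x=\Bigl(\frac1{\sqrt p},\ \frac{1-p}{\sqrt p},\ \sqrt p,\ \frac{\sqrt p}{1-p}\Bigr),\quad 0<p<1. \tag{1.1}$$

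Our reduction enlarges the nonnegative part of this example until its scaling factors carry out an arithmetic computation on $p$. The difficulty is that added entries disturb the old row sums, and we have no further negative entries with which to cancel the disturbance. Section 2 shows that the enlargement can nevertheless preserve the whole continuum. One last positive entry then removes every solution if the encoded instance of PARTITION is infeasible.

## 2. EQUIVALENT NONNEGATIVE MATRICES

It is convenient to label rows and columns by their scaling factors, regarded as functions on a parameter domain $D$. The domain will be an interval or a cube.

Let $\varepsilon$ be an indeterminate. A *scalar* is an element of $\mathbb Q(\varepsilon)$ with no pole at $0$. It is *positive* if its value at $0$ is positive. A *factor* is a rational function over $\mathbb Q$, in $\varepsilon$ and the coordinates of $D$, that is regular and positive on $D$ for all sufficiently small $\varepsilon\ge0$.

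A *network* is a finite formal sum $\sum a_{xy}(x,y)$ of ordered pairs of factors with scalar coefficients. It is *positive* if all its nonzero coefficients are positive. Its *row sum* at $x$ is $\sum_y a_{xy}xy$, and its *column sum* at $y$ is $\sum_x a_{xy}xy$. A network is *null* if all these sums are constant on $D$. We write $B\sim B'$ if $B-B'$ is null. Merging rows or columns that carry equal factors preserves nullity, so coincidences among the factors below are harmless.

A pair $(x,y)$ is null if $xy$ is a scalar. Also, if $\sum\alpha_ix_i=0$ and $\sum\beta_jy_j=0$, then the *product* of these two relations,

$$\Bigl(\sum\alpha_i[x_i]\Bigr)\otimes\Bigl(\sum\beta_j[y_j]\Bigr):=\sum_{i,j}\alpha_i\beta_j\,(x_i,y_j),$$

is null.

We use two particular networks. The first has domain $0<p<1$. With $q=1-p$, it is

$$B_0=(1,q)+(1,p)+(q/p,\,p).$$

Its row $q/p$ and its column $q$ have sum $q$. The other row and column have sum $1$. For this network put $t=t_1=1/(2-p)$ and $\mathcal L=\{t_1\}$.

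The second has coordinates $t=(t_1,\dots,t_5)$. Now let $\mathcal L$ consist of the forms $t_i$ and $t_i+t_j$, $i<j$. For $u\in\mathcal L$, let

$$S(u)=\bigl\{g/g' : g,g'\in\{1-u,\ 1+u,\ 1-u/3\}\bigr\},$$

and let $S=\prod_{u\in\mathcal L}S(u)$ be the set of products with one term from each $S(u)$. Define

$$B_1(t)=(1,1+t_2)+\sum_{g\in S}\bigl[(1,2g-1)+(1,3-2g)+(2g-1,1)+(3-2g,1)\bigr].$$

All its factors equal $1$ at $t=0$. Its domain is a fixed cube $[-\rho,\rho]^5$, with $0<\rho\le1/4$, on which they are positive.

**PROPOSITION 1.** *Let $B$ be $B_0$ or $B_1$, with $t$ and $D$ as above. Let $H(t)$ be any finite sum of pairs of rational functions of $t$ over $\mathbb Q$ that are regular and positive at $t=0$. For every sufficiently small rational $\varepsilon>0$ there is a network $C$ with positive rational coefficients such that*

$$B\sim C+H(\varepsilon^2t).$$

*The factors of $C$ are rational functions over $\mathbb Q$ that are regular and positive on $D$.*

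The proof takes the rest of this section. Fix $B$, and keep $\varepsilon$ indeterminate until the last step.

Call a pair *available* if it occurs in some positive network equivalent to $B$. The pairs of $B$ are available, and so are null pairs. By averaging, any finite set of available pairs occurs in a single positive network $B'\sim B$. This gives the *exchange rule*:

> If $Z_++Z_0$ is null, $Z_+$ is positive, and all pairs of $Z_0$ are available, then all pairs of $Z_+$ are available.

Indeed, if $B'$ contains the pairs of $Z_0$, then $B'+\eta(Z_++Z_0)$ is positive for small rational $\eta>0$.

Let $\mathcal Y$ be the set of factors that occur in some identity $1=\sum\beta_jy_j$ in which all $\beta_j$ are positive scalars and all pairs $(1,y_j)$ are available. Define $\mathcal X$ in the same way, using pairs $(x_i,1)$. Both sets contain $1$.

- A function is *controlled* if it is a scalar combination of members of $\mathcal X$, and also of members of $\mathcal Y$.
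- A function is *good* if both combinations can be chosen with positive coefficients and with the factor $1$ among their terms.

**LEMMA 1.**

(i) *A positive combination of good functions and members of $\mathcal X\cap\mathcal Y$ is good, provided at least one of its terms is good.*

(ii) *If $g$ is good and $v$ is controlled, then $g+\varepsilon v$ is good.*

(iii) *Every pair in $\mathcal X\times\mathcal Y$ is available.*

(iv) *If $g$ and $1/g$ are good, then both belong to $\mathcal X\cap\mathcal Y$.*

*Proof.* Part (i) is immediate.

Let $v=\sum\gamma_jy_j$ with $y_j\in\mathcal Y$. Averaging the defining identities gives an identity $1=\sum\beta_jy_j$ in which all these factors, and $1$ itself, have positive coefficients. Hence $1+\eta v$ is a positive combination of the same factors whenever $\eta$ is a scalar with $|\eta(0)|$ small. The same holds for $\mathcal X$. To obtain (ii), absorb $\varepsilon v$ into the term $1$ of each representation of $g$.

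For (iii), apply the exchange rule to the product $(\sum\alpha_i[x_i]-[1])\otimes(\sum\beta_j[y_j]-[1])$ of two defining identities.

For (iv), take good representations $1/g=\sum\alpha_ix_i$ and $g=\sum\beta_jy_j$. The negative terms of

$$\Bigl(\sum\alpha_i[x_i]-[1/g]\Bigr)\otimes\Bigl([g]-\sum\beta_j[y_j]\Bigr)$$

are available, so $(1,g)$ is available. As shown above, $1-\eta g$ is a positive combination of members of $\mathcal Y$ for small rational $\eta>0$. Thus $g\in\mathcal Y$. The other three memberships follow in the same way. ■

The next lemma creates new denominators.

**LEMMA 2.** *Let $a,b$ be factors, let $c$ be a scalar with $c(0)>1$, and put*

$$s=a+b,\qquad h=cs-a=(c-1)a+cb.$$

*If $a$, $b$, $s$, $as/b$ and their reciprocals are good, then $1/h\in\mathcal X\cap\mathcal Y$.*

*Proof.* Put

$$x_1=\frac1s,\quad x_2=\frac b{as},\quad x_3=\frac b{sh},\quad x_4=\frac1h,\quad y=\frac{ah}b .$$

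Then $x_3+(c-1)x_4=x_1$. For arbitrary factors $a,b$ we have

$$c(x_1,a)+c(x_1,b)+(x_2,a)\ \sim\ \bigl([x_3]+(c-1)[x_4]\bigr)\otimes\bigl((c-1)[a]+c[b]\bigr)+(x_2,y)+(x_3,y). \tag{2.1}$$

To check this, subtract the left side from the right. The row sums at $x_1,x_2,x_3,x_4$ are $-c,\ c-1,\ 1,\ c-1$. The column sums at $a,b,y$ are $-1,\ 0,\ c$.

By Lemma 1 the pairs on the left of (2.1) are available. Hence so are $(x_3,a)$ and $(x_4,a)$. Take a good representation $a=\sum\beta_jy_j$, and apply the exchange rule to

$$\bigl([x_3]+(c-1)[x_4]-[x_1]\bigr)\otimes\Bigl(\sum\beta_j[y_j]-[a]\Bigr).$$

It shows that $(x_3,1)$ and $(x_4,1)$ are available. Substituting $x_3+(c-1)x_4$ for $x_1$ in an identity that witnesses $x_1\in\mathcal X$, we get $x_4\in\mathcal X$. The transposed argument gives $x_4\in\mathcal Y$. ■

Let $\Phi$ be the multiplicative group of functions of one variable $z$ generated by the positive rationals and the functions $\ell_\lambda=1+\lambda z$, $\lambda\in\mathbb Q$.

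**LEMMA 3.** *Let $u\in\mathcal L$, and let $T$ be a set of good functions closed under reciprocals. Suppose that $\tau u/(1+\lambda\varepsilon u)$ is controlled for all $\tau\in T$ and $\lambda\in\mathbb Q$. Then $\tau\varphi(\varepsilon u)$ is good for all $\tau\in T$ and $\varphi\in\Phi$.*

*Proof.* We suppress the argument $z=\varepsilon u$. Write $\varphi=\varphi(0)\prod\ell_\lambda^{k_\lambda}$, choosing the exponent of $\ell_0=1$ so that $\sum k_\lambda=0$. We use induction on the *excess* $\sum_\lambda\max(|k_\lambda|-1,0)$.

If all $k_\lambda\ge-1$, then every pole of $\varphi$ is simple, including a possible pole at infinity. Partial fractions give $\varphi=\varphi(0)+\sum\gamma_\lambda z/\ell_\lambda$, and Lemma 1(ii) applies. This covers excess zero.

Suppose that $k_\mu\le-2$. Choose rationals $\lambda_1<\lambda_3<\mu<\lambda_2$ with $k_{\lambda_i}=0$. Write $\ell_{\lambda_3}=\alpha\ell_{\lambda_1}+(1-\alpha)\ell_{\lambda_2}$, and put

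$$a=\frac{\alpha\ell_{\lambda_1}}{\tau\varphi\ell_\mu},\qquad b=\frac{(1-\alpha)\ell_{\lambda_2}}{\tau\varphi\ell_\mu}.$$

Each of $a,b,s,as/b$ is $\tau^{-1}$ times a member of $\Phi$ of smaller excess. These functions and their reciprocals are therefore good. Since $\lambda_3<\mu<\lambda_2$, some rational $c>1$ satisfies $c\ell_{\lambda_3}-\alpha\ell_{\lambda_1}=(c-\alpha)\ell_\mu$. By Lemma 2, a positive rational multiple of $\tau\varphi$ lies in $\mathcal X\cap\mathcal Y$. This conclusion holds for every member of $\Phi$ that has the same excess and an exponent at most $-2$.

Now choose $\lambda$ with $k_\lambda=k_{2\lambda-\mu}=0$. Then

$$\tau\varphi=\frac{\tau\varphi\ell_\mu}{2\ell_\lambda}+\frac{\tau\varphi\ell_{2\lambda-\mu}}{2\ell_\lambda}.$$

The first term is good by induction, and the preceding conclusion applies to the second. Lemma 1(i) finishes the proof. ■

**LEMMA 4.** *Every member of the group $\prod_{u\in\mathcal L}\Phi(\varepsilon u)$ is good.*

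*Proof.* First let $B=B_0$, so that $u=1/(2-p)$. Use (2.1) with $a=p$, $b=q$ and $c=2+\lambda\varepsilon$. Its left side consists of the pairs of $B_0$. Hence $(x_i,p)$ and $(x_i,q)$ are available for $i=3,4$. The exchange rule, applied to

$$\bigl([x_3]+(c-1)[x_4]-[1]\bigr)\otimes\bigl([1]-[p]-[q]\bigr),$$

now gives $1/h\in\mathcal X$.

The map $(x,y)\mapsto(y/p,\,px)$ preserves nullity and permutes the pairs of $B_0$. Applying it to (2.1) shows that $(1,px_3)$ and $(1,px_4)$ are available. Since $q+px_3+(c-1)px_4=1$, we have $p/h\in\mathcal Y$. Thus

$$\frac u{1+\lambda\varepsilon u}=\frac1h=\frac1c\Bigl(1+\frac ph\Bigr)$$

is controlled. Apply Lemma 3 with $T=\{1\}$.

Now let $B=B_1$. Every $g\in S$ is good, because $(2g-1)+(3-2g)=2$ and $g=\frac12+\frac12(2g-1)$. We replace the sets $S(u)$ in the product $S$ by the groups $\Phi(\varepsilon u)$, one at a time.

At the step for $u$, let $T$ be the current product of the other sets, so that all members of $T\cdot S(u)$ are good. Given $\tau\in T$ and $\delta=\lambda\varepsilon$, Lemma 2 applies to

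$$a=\frac{2(1-u)}{\tau(3-u)},\qquad b=\frac{1+u}{\tau(3-u)},\qquad c=\frac{2+2\delta}{1+3\delta}.$$

It shows that

$$\frac1h=\frac{1+3\delta}4\Bigl(3\tau-(1+3\delta)\frac{\tau u}{1+\delta u}\Bigr)$$

is controlled. Hence $\tau u/(1+\delta u)$ is controlled, and Lemma 3 completes the step. ■

Let $\Gamma$ be a maximal multiplicative group of good functions that contains the positive scalars and the group of Lemma 4. It exists by Zorn's lemma.

**LEMMA 5.** *If $a,b,a+b\in\Gamma$, then $\alpha a+\beta b\in\Gamma$ for all positive scalars $\alpha,\beta$.*

*Proof.* Suppose first that $\beta(0)>\alpha(0)$. With $c=\beta/(\beta-\alpha)$ and the notation of Lemma 2, we have $h=(\alpha a+\beta b)/(\beta-\alpha)$. By maximality, it suffices to show that $gh^k$ is good for all $g\in\Gamma$ and all integers $k$. For $k\ge0$ this is a positive combination of members of $\Gamma$.

Let $k\ge1$, and assume that all members of $\Gamma h^{1-k}$ are good. Lemma 2, applied to $ah^{k-1}/g$ and $bh^{k-1}/g$, gives $gh^{-k}\in\mathcal X\cap\mathcal Y$ for every $g\in\Gamma$. Since $cs=h+a$, the function

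$$gh^{-k}=\frac g{cs}\,h^{1-k}+\frac{ga}{cs}\,h^{-k}$$

is good by Lemma 1(i). This completes the induction.

The case $\alpha(0)>\beta(0)$ is symmetric. If $\alpha(0)=\beta(0)$, first deduce that $2a+b\in\Gamma$, and then apply the result to $2a$ and $b$. ■

Put $z_0=\varepsilon$ and $z_i=\varepsilon t_i$ for $i\ge1$.

**LEMMA 6.** *Every rational function of $z_0,z_1,\dots$ over $\mathbb Q$ that is regular and positive at the origin belongs to $\Gamma$.*

*Proof.* It is enough to treat polynomials $f$ with $f(0)>0$. Lemma 5 gives the following rule: if $f+\sigma g\in\Gamma$ for three distinct rationals $\sigma$, including a negative and a positive one, then $f\in\Gamma$.

We already have $1+\lambda z_i\in\Gamma$ for all $i\ge0$, and $1+\lambda(z_i+z_j)\in\Gamma$ for $i,j\ge1$. The function $1+\lambda(z_0+z_i)$ is a positive scalar combination of $1-Kz_i$ and $1+Kz_i$ for rational $K>|\lambda|$. It too lies in $\Gamma$, by Lemma 5.

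Let $f=1+\sum c_iz_i$, and use induction on the number of nonzero $c_i$.

- Suppose there are exactly two, $c_i$ and $c_j$. Take $g=c_iz_i-\theta c_jz_j$, with rational $\theta>0$ and $c_i+\theta c_j\ne0$. One of the two coefficients of $f+\sigma g$ vanishes at $\sigma=-1$, the other vanishes at $\sigma=1/\theta$, and they are equal at a third value. The rule applies.
- Suppose there are at least three, among them $c_i,c_j,c_k$. Apply the rule with $g=c_iz_i-c_jz_j-c_kz_k/2$ and $\sigma=-1,1,2$.

Now let $f$ have degree $k\ge2$. Its leading homogeneous part is a rational combination of $k$th powers of rational linear forms. Use induction on $k$, and then on the number of powers needed. Let $\kappa\ell^k$ be one of the terms. Take $(\sigma_1,\sigma_2,\sigma_3)=(-K,K,2K)$ with $K$ a large integer, and put

$$g=\ell f-\kappa\ell^{k-2}\prod_{j=1}^3(\ell+1/\sigma_j).$$

Then

$$f+\sigma_ig=(1+\sigma_i\ell)\Bigl[f-\kappa\ell^{k-2}\prod_{j\ne i}(\ell+1/\sigma_j)\Bigr].$$

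In the bracket the term $\kappa\ell^k$ cancels, and the constant term is positive for large $K$. Both factors therefore lie in $\Gamma$, and the rule gives $f\in\Gamma$. ■

*Proof of Proposition 1.* By Lemma 6, any rational function of the $z_i$ that is regular at the origin is a difference of good functions. It is therefore controlled.

Let $(x,y)$ be a pair of $H(\varepsilon^2t)$, and let $\kappa>0$ be the value of $xy$ at $\varepsilon=0$. Since $\varepsilon^2t_i=z_0z_i$, the functions $x,y,\kappa/x,\kappa/y$ lie in $\Gamma$, and hence in $\mathcal X\cap\mathcal Y$. Moreover, $(x-\kappa/y)/z_0$ and $(y-\kappa/x)/z_0$ are regular at the origin. So there are relations

$$x-\kappa/y-\varepsilon\sum\alpha_ix_i=0,\qquad y-\kappa/x-\varepsilon\sum\beta_jy_j=0,$$

with $x_i\in\mathcal X$ and $y_j\in\mathcal Y$. Take their product and discard the null pairs $(x,\kappa/x)$ and $(\kappa/y,y)$. This shows that $(x,y)+(\kappa/y,\kappa/x)$ is equivalent to $\varepsilon$ times a network of available pairs.

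Summing over the pairs of $H$ gives $H(\varepsilon^2t)+H'\sim\varepsilon Z$, where $H'$ is positive and the pairs of $Z$ are available. Choose a positive $B'\sim B$ containing those pairs. Then

$$B\sim(B'-\varepsilon Z)+H'+H(\varepsilon^2t),$$

and $C=(B'-\varepsilon Z)+H'$ is positive. Only finitely many scalars and factors occur in this relation, so any sufficiently small positive rational may be substituted for $\varepsilon$. ■

## 3. PROOF OF THEOREMS 1 AND 2

We reduce from the NP-complete problem PARTITION [5]: *Given positive integers $w_1,\dots,w_\nu$, decide whether*

$$w_1\zeta_1+\dots+w_\nu\zeta_\nu=0 \tag{P}$$

*has a solution $\zeta\in\{-1,+1\}^\nu$.*

Below, $e_1$ denotes the first unit vector of the appropriate dimension.

**PROPOSITION 2.** *From an instance of* (P) *one can compute in polynomial time a nonnegative rectangular matrix $N$ and positive vectors $r,c$, with $e^Tr=e^Tc$, such that* (P) *is feasible if and only if*

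$$XNYe=r+qe_1,\qquad YN^TXe=c+qe_1,\qquad x_1y_1=q^2/p \tag{3.1}$$

*holds for some $p\in(0,1)$, $q=1-p$, and positive diagonal matrices $X,Y$. The entries of $N,r,c$ are polynomially bounded rationals with a common denominator independent of the instance.*

*Proof.* There are three steps.

**Step 1: a polynomial.** We encode (P) by Chebyshev polynomials, an idea due to Plaisted [11] and to Perrucci and Sabia [10]. We give the details because we need some additional bounds.

Let $W=\sum w_j$ and $L=\lceil\log_2(256W\nu)\rceil$. Put $\xi_1=\xi$, and obtain $\xi_{j+1}$ from $\xi_j$ by $L$ applications of the map $\xi\mapsto2\xi^2-1$. Define

$$P(\xi)=\Bigl(2\sum w_j\xi_j\Bigr)^2+8W\sum(1-\xi_j^2)-1.$$

On $[-1,1]$ we have $|\xi_j|\le1$ and $|P'|\le\Lambda:=(8W^2+16W\nu)4^{L\nu}$.

*If* (P) *is infeasible, then $P\ge1$ on $[-1,1]$.* This is clear where $\sum(1-\xi_j^2)\ge1/(4W)$. Elsewhere, $(\xi_1,\dots,\xi_\nu)$ is within $\ell_1$-distance $1/(4W)$ of a sign vector. Then $|\sum w_j\xi_j|\ge3/4$, and again $P\ge1$.

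*If* (P) *is feasible, then $P$ has a zero in $(-1,1)$.* Write a solution as $\zeta_j=(-1)^{\beta_j}$ with $\beta_j\in\{0,1\}$, and take

$$\xi=\cos\Bigl(\pi\sum_j\beta_j2^{-L(j-1)}\Bigr).$$

The double angle formula gives $|\xi_j-\zeta_j|\le\pi2^{1-L}\le1/(32W\nu)$. Hence $P(\xi)\le\frac1{256}+\frac12-1<0$, whereas $P(1)=4W^2-1>0$.

**Step 2: a nonnegative matrix that evaluates $P$.** Consider programs with a read-only register $R_1=1$ and working registers $R_2,\dots,R_5$. The instructions are $R_i\leftarrow R_j\pm R_k$ and $R_i\leftarrow R_jR_k$. Such a program can evaluate $P$ in polynomially many steps. One register holds $\xi_j$, two hold the partial sums, and one is scratch space. Multiplication by an integer is done by doubling and adding.

Represent the registers as $R_i=t_i/t_1$. Carrying a small common scale in this way is a familiar device in reductions between real feasibility problems; see [1]. Each instruction becomes a homogeneous quadratic map $Q$. Its $i$th component is $t_1(t_j\pm t_k)$ or $t_jt_k$, and its $l$th component is $t_1t_l$ for $l\ne i$.

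There are finitely many such maps. Proposition 1, with $H(t)=B_1(Q(t))$, gives one rational $\theta>0$ and positive networks $C_Q$ such that

$$B_1(t)\sim C_Q(t)+B_1(\theta Q(t)). \tag{3.2}$$

Take $\theta$ so small that each $\theta Q$ maps the cube into itself with Lipschitz constant at most one. Proposition 1 also gives an integer $K$ and a positive network $C_0$ such that

$$B_0\sim C_0+B_1(t^0),\qquad t^0=(u/K,\ u^2/K^2,\ 0,0,0),\qquad u=\frac1{2-p}, \tag{3.3}$$

with $t^0$ in the cube. Add the null pairs $(q/p,\,p/q)$ and $(1/q,\,q)$ to $C_0$. These finitely many networks do not depend on the instance, and they are built into the reduction.

Initially $R_2=u/K$. Choose a program $Q_1,\dots,Q_m$ that leaves $P(4u-3)$ in $R_2$, and put $t^j=\theta Q_j(t^{j-1})$. Then

$$\omega(p):=t_2^m=\gamma\,u^{2^m}P(4u-3) \tag{3.4}$$

for a constant $\gamma>0$, and $|\omega|\le1/4$. As $p$ ranges over $(0,1)$, the argument $4u-3$ ranges over $(-1,1)$. Adding (3.3) and the instances of (3.2), we obtain

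$$B_0\sim C_0+\sum_{j=1}^mC_{Q_j}(t^{j-1})+B_1(t^m). \tag{3.5}$$

The coefficient matrix $(a_{ij})$ of the right side can be formed without expanding any $t^j$. Give each of the $m+1$ relations its own copy of its rows and columns. Identify the rows and columns of the network $B_1$ on the right of one relation with the corresponding ones on the left of the next. Identified indices carry the same function of $p$, and the intermediate copies of $B_1$ cancel. Finally, delete zero rows and columns.

The resulting matrix has $O(m)$ rows and columns, with positive factors $x_i(p)$ and $y_j(p)$. List the row $q/p$ and the column $q$ of $B_0$ first. By (3.5), the entries $f_{ij}(p)=a_{ij}x_i(p)y_j(p)$ have row sums $r^0+qe_1$ and column sums $c^0+qe_1$, for constant vectors $r^0,c^0$ with equal totals.

These vectors are positive. For the first components, let $q\to0$ and use the two pairs added to $C_0$. Every entry of $(a_{ij})$, $r^0$ and $c^0$ is a sum of $O(m)$ rationals from a fixed finite list, and can be computed in polynomial time.

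There is also an absolute constant $K_1$ such that

$$\sum_{i,j}|f_{ij}'(p)|\le K_1m,\qquad 0<p<1. \tag{3.6}$$

Indeed, the terms from $C_0$ are fixed rational functions of $p$. They are bounded on $(0,1)$ because the row sums in (3.3) are, so their derivatives are bounded too. Each of the other $O(m)$ terms comes from a fixed finite list of smooth functions on the cube, evaluated at some $t^j$. The derivatives $dt^j/dp$ are uniformly bounded by the choice of $\theta$.

Pad the program with instructions $R_2\leftarrow R_2R_1$ until $2^{m-1}>4\Lambda+4K_1m$. Its length remains polynomial. We have $u'=u^2$ and $1/2<u<1$, so if (P) is infeasible, Step 1 and (3.4) give

$$\omega>0,\qquad \omega'/\omega\ge2^{m-1}-4\Lambda>4K_1m\qquad(0<p<1). \tag{3.7}$$

**Step 3: testing the output.** Let $(k,l)$ be the position of the pair $(1,1+t_2^m)$ of $B_1(t^m)$. Thus $a_{kl}\ge1$ and $x_ky_l=1+\omega$. Obtain $N,r,c$ by adding one to each of $a_{kl}$, $r^0_k$ and $c^0_l$.

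If (P) is feasible, choose $p$ with $\omega(p)=0$. The factors $x_i(p),y_j(p)$ then solve (3.1).

Now let (P) be infeasible, and suppose that $p,\tilde x,\tilde y$ solve (3.1). Compare these factors with $x=x(p)$ and $y=y(p)$ by putting

$$\alpha_i=\ln(\tilde x_i/x_i),\qquad\beta_j=\ln(\tilde y_j/y_j),\qquad\delta_{ij}=\alpha_i+\beta_j,\qquad\delta=\delta_{kl},$$

$$g_{ij}=f_{ij}(\exp\delta_{ij}-1),\qquad F=(1+\omega)\exp\delta-1.$$

The last equation of (3.1) gives $\alpha_1+\beta_1=0$. Row $k$ and column $l$ of $(g_{ij})$ sum to $-F$, and all its other rows and columns sum to zero. Hence, for any numbers $\alpha_i^*,\beta_j^*$,

$$\sum g_{ij}(\alpha_i^*+\beta_j^*)=-F(\alpha_k^*+\beta_l^*). \tag{3.8}$$

This is Tellegen's identity from circuit theory. In particular,

$$\sum f_{ij}\delta_{ij}(\exp\delta_{ij}-1)=-F\delta, \tag{3.9}$$

and every term on the left is nonnegative.

If $\delta=0$, then all $g_{ij}$ vanish, so $F=0$, contrary to $F=\omega>0$. If $\delta>0$, then $F>0$, contrary to (3.9). Thus $\delta<0$, and (3.9) gives $F>0$. It follows that $|\delta|<\ln(1+\omega)\le\omega$. Keeping only the term $(k,l)$ in (3.9) gives

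$$F\ge1-\exp(-|\delta|)\ge|\delta|/2. \tag{3.10}$$

Next, regard $g_{ij}$ as a flow from row $i$ to column $j$, and give these vertices the potentials $\alpha_i$ and $-\beta_j$. Flow always runs from higher to lower potential. Its only source is column $l$, and its only sink is row $k$. So every edge that carries flow lies on a path of decreasing potential from $l$ to $k$, and

$$|\delta_{ij}|\le|\delta|\quad\text{whenever }a_{ij}>0. \tag{3.11}$$

Differentiating the row and column sums of $(f_{ij})$ gives $\sum f'_{ij}\delta_{ij}=-(\alpha_1+\beta_1)=0$. Combining this with (3.8) for $\alpha_i^*=x_i'/x_i$ and $\beta_j^*=y_j'/y_j$, we get

$$\sum f'_{ij}(\exp\delta_{ij}-1-\delta_{ij})=-\frac{F\omega'}{1+\omega}.$$

By (3.6) and (3.11), the left side is at most $K_1m\delta^2$ in absolute value. Now (3.10) yields

$$|\omega'|\le4K_1m|\delta|\le4K_1m\,\omega,$$

which contradicts (3.7). ■

It remains to enforce (3.1) with few negative entries. For a symmetric matrix $M$ and a real vector $b$ of *targets*, consider the system

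$$XMYe=b,\qquad YMXe=b,\qquad X,Y\text{ positive diagonal}. \tag{3.12}$$

In both constructions below, any solution of (3.12) will give a solution of (3.1), and any solution of (3.1) will give a solution of (3.12) with $X=Y$.

Start with the matrix $\begin{pmatrix}0&N\\N^T&0\end{pmatrix}$ and the targets $(r,c)$. Merge the indices of the first row and the first column of $N$ into one index $0$, adding the corresponding rows, columns and targets. Call the resulting matrix $M_0$. The target at $0$ is $b_0=r_1+c_1$.

Suppose that $X,Y$ satisfy (3.12) for $M_0$ at all indices other than $0$. They give two scaled forms of $N$: one, $(f_{ij})$, uses $x$ on the rows and $y$ on the columns, and the other, $(\hat f_{ij})$, does the reverse. Since $e^Tr=e^Tc$, the first has row and column sums $r+\sigma e_1$ and $c+\sigma e_1$ for some $\sigma$. The second has the same form with some $\hat\sigma$.

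In both, the factors of the first row and first column have product $x_0y_0$. Summation over the positive entries of $N$ therefore gives

$$\sum(f_{ij}-\hat f_{ij})\ln\frac{f_{ij}}{\hat f_{ij}}=(\sigma-\hat\sigma)\ln\frac{x_0y_0}{y_0x_0}=0.$$

Each term is nonnegative, so $f=\hat f$ and $\sigma=\hat\sigma$. Row $0$ of $XM_0Y$ thus has sum $b_0+2\sigma$. We obtain a solution of (3.1) whenever

$$x_0y_0=q^2/p,\qquad\sigma=q \tag{3.13}$$

for some $p\in(0,1)$.

Conversely, in a solution of (3.1) we can multiply $X$ and divide $Y$ by a common constant so that $x_1=y_1=q/\sqrt p$. This gives a symmetric scaling of $M_0$ with $x_0=q/\sqrt p$. It has sum $b_0+2q$ in row $0$ and meets all other targets.

We also use two operations that preserve the solvability of (3.12), with or without the condition $X=Y$.

(a) An index with positive integer target $b_i$ can be replaced by $b_i$ copies with identical rows and columns, each with target $1$. The equations force equal factors on the copies, and their sum serves as the original factor.

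(b) An integer target $b_i\le0$ can be raised to $1$ by adding $1-b_i$ new indices $j$. Each has target $1$, and its only nonzero entries are $M_{ij}=M_{ji}=1$. Each then contributes exactly $1$ to row $i$ and to column $i$.

*Proof of Theorem 1.* Add to $M_0$ an index $*$ with target $-2$ and entries

$$M_{0*}=M_{*0}=M_{**}=-2.$$

Its equations are $x_*(y_0+y_*)=y_*(x_0+x_*)=1$. Thus $p=x_*y_*$ lies in $(0,1)$, and $x_*y_0=x_0y_*=q$. It follows that $x_0y_0=q^2/p$. The equation for row $0$ becomes $2\sigma-2q=0$, so (3.13) holds. Conversely, a solution of (3.1) extends to a symmetric scaling by $x_*=\sqrt p$.

Multiply the matrix and the targets by the common denominator from Proposition 2. Let $R>0$ be the resulting target at $0$. Add an index $\circ$ with target $-R$ and entries $M_{0\circ}=M_{\circ0}=-1$, and change the target at $0$ to zero. The new index contributes exactly $-R$ to row and column $0$, so solvability is unchanged.

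Apply (a) to all indices except $0,*,\circ$, and then apply (b) to these three. All targets are now $1$, and the negative entries are precisely

$$M_{0*},\quad M_{*0},\quad M_{**},\quad M_{0\circ},\quad M_{\circ0}.$$

The order and the entries are polynomially bounded. As in [8], appending an identity block makes the order at least as large as every entry in absolute value. ■

*Proof of Theorem 2.* This time follow (1.1). Adjoin to $M_0$ an index $*$ with target $2$, and add $\begin{pmatrix}2&-2\\-2&2\end{pmatrix}$ to the principal submatrix on $\{0,*\}$.

The new equations are $x_*(y_*-y_0)=y_*(x_*-x_0)=1$. Thus $p=1/(x_*y_*)$ lies in $(0,1)$, and $x_*y_0=x_0y_*=q/p$. Again $x_0y_0=q^2/p$. The equation for row $0$ gives

$$\sigma=x_0y_*-x_0y_0=q,$$

so (3.13) holds. Conversely, a solution of (3.1) extends to a symmetric scaling by $x_*=1/\sqrt p$.

Clear the denominator, apply (a) to all indices except $0$ and $*$, and append an identity block. Only $M_{0*}$ and $M_{*0}$ are negative, and only the targets at $0$ and $*$ can differ from one. ■

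Since both proofs started from an arbitrary solution of (3.12), they also establish the following strengthening of [8, Theorem 2].

**THEOREM 3.** *Theorems 1 and 2 remain true, with the same restrictions on $A$ and $b$, when the question is whether positive diagonal matrices $X,Y$ exist for which $XAY$ has row sums $b$ and column sums $b$. In Theorem 1, $b=e$.*

## 4. ONE NEGATIVE ENTRY

The reductions rest on a continuum of scalings such as (1.1). Two negative entries are the fewest for which a continuum of scaled matrices can occur, as the next result shows.

**THEOREM 4.** *If a real symmetric matrix $A$ has at most one negative entry and $b>0$, then at most two distinct matrices $XAX$ satisfy* (S).

*Proof.* A negative entry must be diagonal, so we may assume that all entries except possibly $a_{11}$ are nonnegative. Let $E$ be the set of positions $(i,j)\ne(1,1)$ with $a_{ij}>0$. Put $v_i=\ln x_i$ and $w=v_1$.

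Assume that some scaled matrix $(f^0_{ij})$ exists. For fixed $w$, the equations for the rows $i>1$ say that $(v_2,\dots,v_n)$ minimizes

$$\sum_{(i,j)\in E}\bigl[a_{ij}\exp(v_i+v_j)-f^0_{ij}(v_i+v_j)\bigr].$$

As a function of $v_i+v_j$, each term has positive second derivative and tends to infinity in both directions. The minimum is therefore attained for every $w$, and it determines the numbers $f_{ij}(w)=a_{ij}\exp(v_i+v_j)$ uniquely. Restrict the minimization to a complement of the directions that change none of these sums. The implicit function theorem then gives an analytic minimizer $v(w)$.

Let $\sigma(w)=\sum_{j>1}f_{1j}$ and $\lambda_{ij}=v_i'+v_j'$. Differentiating the row equations gives $\sum_jf_{ij}\lambda_{ij}=0$ for $i>1$. Since $v_1'=1$ and $v_1''=0$, it follows that

$$\sigma'=\tfrac12\sum_Ef_{ij}\lambda_{ij}^2,\qquad\sigma''=\tfrac12\sum_Ef_{ij}\lambda_{ij}^3.$$

The same equations say that $v'$ minimizes $\sum_Ef_{ij}(\eta_i+\eta_j)^2$ subject to $\eta_1=1$. All minimizers have the same sums $\eta_i+\eta_j$ on $E$. Truncating every $\eta_i$ to $[-1,1]$ increases no term, so $|\lambda_{ij}|\le2$ on $E$. Hence $\sigma''\le2\sigma'$, which means that $\sigma$ is a concave function of $z=\exp(2w)$.

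The remaining equation is $\sigma+a_{11}z=b_1$. If $a_{11}\ge0$, its left side is nondecreasing. It can be constant on an interval only if $a_{11}=0$ and all $\lambda_{ij}$ vanish there, so the scaled matrix is unique.

If $a_{11}<0$, the left side is concave and analytic in $z>0$. It tends to $-\infty$, since $\sigma\le\sum_{j>1}b_j$. It therefore takes the value $b_1$ at most twice, and each such $z$ determines the scaled matrix. ■

Finally, our hardness results concern exact scalability. The output (3.4) is doubly exponentially small in the length of the program, so the reduction does not prove hardness of scaling to a given tolerance. Theorem 4 does not by itself give a polynomial-time exact test, and the complexity of scaling to unit row sums with one to four negative entries is not settled here.
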